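\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\cF{{\mathcal F}}
\def\cN{{\mathcal N}}
\def\cE{{\mathcal E}}
\def\cL{{\mathcal L}}
\def\cK{{\mathcal K}}
\def\cC{{\mathcal C}}
\def\cR{{\mathcal R}}
\def\sD{{\mathsf D}}
\def\1{{\bf 1}}
\def\eps{\epsilon}
\def\KL{\operatorname{KL}}
\def\Ent{\operatorname{Ent}}
\def\Var{\operatorname{Var}}

\begin{document}

\title{Ultrametric union bounds never reach the ultrametric OGP threshold\\ of the \emph{symmetric} binary perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}
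\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Stojnic \cite{S1} conjectured that union bounds over ultrametric trees of solutions of the Gaussian \emph{symmetric binary perceptron} (SBP) become exact as the number of levels grows. We disprove this at every margin $\kappa>0$. There is an interval of constraint densities on which some ultrametric tree of solutions is absent with high probability and Lipschitz algorithms fail, although \emph{every} finite ultrametric tree, of any depth and shape, has an exponentially large expected count. The gap persists when the union bound is applied to all subtrees and all empirical types at once.

We then replace the cluster sizes by an arbitrary increasing sequence of real numbers, as in the numerical evaluations of \emph{parametric random duality theory} (RDT). We prove that the resulting threshold estimate is also strictly too large whenever it exceeds $1$. This condition holds for all large $\kappa$, and the estimate reported for $\kappa=1$ is about $1.6$. Both gaps are obtained by compactness, and we do not estimate their size.

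\vspace*{0.25in} \noindent {\bf Index Terms: Symmetric binary perceptron; ultrametric OGP; first moment method; parametric RDT; stochastic localization}.

\section{Introduction}

The binary perceptron is the simplest neural network with discrete weights and a standard test case for theories of average-case hardness. Its symmetric version asks for a sign vector in dimension $n$ whose normalized inner products with $\alpha n$ Gaussian vectors all lie in $[-\kappa,\kappa]$. Solutions exist up to a density $\alpha_c(\kappa)$, and known efficient algorithms stop earlier. The \emph{overlap gap property} (OGP) explains such failures by the absence of certain configurations of solutions. The usual way to prove that a configuration is absent is to show that its expected count vanishes. This paper determines whether that method, applied to ultrametric configurations, can be sharp.

\subsection{First moments and SBP thresholds}

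The SBP is unusually favorable to first moments. The union bound over single solutions gives the exact capacity \cite{APZ,PX,ALS}, for instance $\alpha_c(1)\approx1.8159$. Union bounds over ultrametric trees with one, two and three levels give the values $1.6578$, $1.6219$ and $1.6131$ at $\kappa=1$ \cite{S1}. These are very close to the parametric RDT estimates $1.6576$, $1.6218$ and $1.6093$ of \cite{S2}, whose limit was proposed there as the algorithmic threshold.

\subsection{Related earlier work}

\subsubsection{Overlap gaps}

OGP arguments originate in \cite{GS}. First moments of equidistant SBP solutions were studied in \cite{BDLZ,GKPX}, and a quenched treatment of multi-overlap gaps is given in \cite{Que}. Huang and Sellke introduced the branching OGP, which uses wide ultrametric trees and gives exact thresholds for Lipschitz algorithms in spin glasses \cite{HS1,HS2}. They exclude these trees by interpolation or by uniform concentration. They also show that deep trees are needed \cite[Section 7]{HS1}. Our question is different: we allow all trees and ask what counting can prove about them.

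\subsubsection{Stochastic control}

Huang, Sellke and Sun \cite{HSS} characterized what Lipschitz algorithms achieve in perceptron models through a scalar stochastic control problem. Zhang and Sun \cite{ZS} analyzed and evaluated the corresponding threshold of the zero-margin asymmetric perceptron. Non-monotone order parameters describe algorithmic thresholds in spin glasses as well \cite{AMS,HS1}. The control problem of \cite{HSS} is our benchmark. To our knowledge it has not previously been compared with the best ultrametric union bound.

\subsection{Our contributions in context}

\subsubsection{The conjectures}

Let $\alpha_{ult_s}$ be the density at which some $s$-level ultrametric tree of solutions first disappears, and let $\bar\alpha_{ult_s}(\kappa;{\bf k})$ be the union bound for cluster sizes ${\bf k}$. Conjecture 2 of \cite{S1} includes the identity
\begin{equation}\label{eq:conj}
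\lim_{s\to\infty}\alpha_{ult_s}(\kappa)=\lim_{s\to\infty}\min_{\bf k}\bar\alpha_{ult_s}(\kappa;{\bf k}).
\end{equation}
The same paper matches the cluster sizes with the ${\bf c}$-sequence of parametric RDT. It suggests on this basis that increasing ${\bf c}$-sequences may be enough to reach the threshold.

\subsubsection{Results}

\begin{itemize}
\item The identity (\ref{eq:conj}) is false for every $\kappa>0$. The infimum of the union bounds over all finite ultrametric trees, regular or not, strictly exceeds both $\lim_s\alpha_{ult_s}$ and the threshold of Lipschitz algorithms (Theorem \ref{thm:main}).

\item The same holds for a stronger union bound, which may use a different subtree for each empirical type (Theorem \ref{thm:main}). The plain union bound also fails on the strongly correlated ensembles of Corollary \ref{cor:ens}.

\item Continuing the union bound to increasing \emph{real} cluster sizes does not close the gap, provided that the resulting estimate exceeds $1$ (Theorem \ref{thm:rdt}). Thus, if this estimate at $\kappa=1$ lies in the reported range $1.59$--$1.60$, it is not the threshold.
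\end{itemize}

We make no claim about general polynomial-time algorithms or about RDT with arbitrarily ordered sequences.

The idea behind Theorem \ref{thm:main} is as follows. A tree defines a weight $\lambda(q)$, its electrical conductance from overlap level $q$ to the leaves. Its union bound sees at best the $\lambda$-weighted average of the constraint in the control problem. If this test is sharp, then the constraint is an equality and the optimal controls are stochastic localization processes along the edges. Differentiating the equality expresses the effective resistance through quantities that are continuous at a branch point. The resistance, however, jumps there. So the tree cannot branch where the weight is positive, and the unbranched case is ruled out by the hard wall at $\pm\kappa$.

Several tools are borrowed. Section \ref{sec:wide} adapts the uniform concentration argument of \cite{Sub,HS2,HSS} to a single instance. Section \ref{sec:seg} uses stochastic localization \cite{Eld} and the relation between information and filtering \cite{Dun}. The entropy formula for a single leaf comes from \cite{Fol,EM}, and weighting leaves by a unit current comes from \cite{EKPS}. Differentiating a marginality condition is a standard step in the study of Parisi measures \cite{AC}.

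\section{SBP -- patterns, bounds and a benchmark}

\subsection{Ultrametric patterns}

Fix $\kappa>0$ and put $I=[-\kappa,\kappa]$. Let $m=\lceil\alpha n\rceil$ and let $G\in\R^{m\times n}$ have independent standard normal entries. A \emph{solution} is an $x\in\{\pm n^{-1/2}\}^n$ with $Gx\in I^m$. Logarithms are natural, $\Ent$ is Shannon entropy, and $\KL$ is relative entropy.

A \emph{pattern} is a symmetric $k\times k$ matrix $Q$ with $Q_{ii}=1$, with $0\le Q_{ij}<1$ for $i\ne j$, and with $Q_{ij}\ge\min(Q_{il},Q_{lj})$. It is \emph{forbidden} at density $\alpha$ if, for some $\eta>0$,
\[
\P\big(\text{there are solutions }x^1,\dots,x^k\text{ with }|\langle x^i,x^j\rangle-Q_{ij}|\le\eta\text{ for all }i,j\big)\longrightarrow0 .
\]
A \emph{regular $s$-level} pattern has nested clusters of sizes $1=k_0<k_1<\dots<k_s=k$, each dividing the next, with overlaps $1=q_0>q_1>\dots>q_s>0$. Let $\alpha_{ult_s}$ be the infimum of the densities at which some such pattern is forbidden. It is nonincreasing in $s$, because every $s$-level pattern is contained in an $(s+1)$-level one. The convention in \cite{S1} is $\eta=0$. This can only lower $\alpha_{ult_s}$, so our results also hold under that convention.

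\subsection{Two union bounds}

Put
\[
h(Q)=\max\Big\{\Ent(\mu):\ \mu\text{ a law on }\{\pm1\}^k,\ \int xx^Td\mu=Q\Big\},\qquad d(Q)=-\log\cN(0,Q)(I^k).
\]
As $n\to\infty$ and then $\eta\to0$, the expected number of copies of $Q$ has exponential rate $h(Q)-\alpha d(Q)$. So $Q$ is forbidden above
\[
\bar\alpha(Q)=h(Q)/d(Q).
\]
The bound $\bar\alpha_{ult_s}(\kappa;{\bf k})$ of \cite{S1} is the infimum of $\bar\alpha(Q)$ over regular patterns with cluster sizes ${\bf k}$.

Adding replicas can make $\bar\alpha$ worse \cite{BDLZ,S1}. The following refinement removes this weakness. A \emph{type} is a pair $(\mu,\nu)$, where $\mu$ is as above and $\nu$ is a law on $I^k$. It records the empirical laws of the coordinates and of the margins. For nonempty $A\subset[k]$, the expected number of $A$-indexed tuples with the marginal type $(\mu_A,\nu_A)$ has rate
\begin{equation}\label{eq:rate}
\Ent(\mu_A)-\alpha\KL\big(\nu_A\,\|\,\cN(0,Q_A)\big).
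\end{equation}
Let $\tilde\alpha(Q)$ be the supremum of the $\alpha$ for which some type makes (\ref{eq:rate}) nonnegative for every $A$. Above $\tilde\alpha(Q)$, each type is excluded by the first moment of one of its subtrees. Taking $A=[k]$ shows that $\tilde\alpha(Q)\le\bar\alpha(Q)$.

\subsection{A scalar threshold}\label{sec:scalar}

Filtrations are indexed by $q\in[0,1]$ and satisfy the usual conditions.

\begin{itemize}
\item A \emph{sign martingale} is a martingale $M$ with $M_1\in\{\pm1\}$ and $\E M_q^2=q$.
\item A \emph{column scheme with budget $\beta$} is a sign martingale $M$ together with a continuous martingale $B$ of the same filtration such that $B_0=0$ and $\langle B\rangle_q=\E M_qB_q=\int_0^q\beta$. Thus the increments of $B$ are Gaussian and independent of the past. Cauchy--Schwarz gives $\beta\le1$.
\item A \emph{row scheme} is a martingale $Y_q=\int_0^q\sigma\,dZ$ in the filtration of a Brownian motion $Z$, with $Y_1\in I$. Its \emph{cost} is $a(q)=\E(\sigma_q-1)^2$.
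\end{itemize}

Call $\alpha$ \emph{feasible} if $\alpha a\le\beta$ almost everywhere for some pair of schemes. Let $\alpha_*=\alpha_*(\kappa)$ be the supremum of the feasible densities. It is finite, since $\int a\ge\E(|Z_1|-\kappa)_+^2$.

We will use two examples. For the first, which appears in \cite{ZS}, take a Brownian motion $W$ and put $t=\sin(\pi q/2)$. Then $M_q=\E[\operatorname{sign}W_1|W_t]$ and $B_q=\sqrt{2/\pi}\,W_t$ form a column scheme with
\begin{equation}\label{eq:ex1}
\beta(q)=\cos(\pi q/2)\ge1-q .
\end{equation}
For the second, put $\tau_j=1-2^{-j}$ and $r_j=\kappa/(4(j+1)^2)$ for $j\ge0$. Clip the increment $Z_{\tau_{j+1}}-Z_{\tau_j}$ to $[-r_j,r_j]$, and let $Y^0_1$ be the sum of the clipped increments. Then $|Y^0_1|\le\kappa/2$. On $[\tau_j,\tau_{j+1})$ the number $1-\sigma^0$ is the conditional probability that the $j$th increment gets clipped. So this \emph{clipped scheme} has
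\begin{equation}\label{eq:ex2}
a^0(q)\le2\exp(-2^jr_j^2)\quad\text{on }[\tau_j,\tau_{j+1}),\qquad\text{and hence}\qquad a^0(q)=O((1-q)^2).
\end{equation}
The two examples show that $\alpha_*>0$, and that $\alpha_*(\kappa)\to\infty$ as $\kappa\to\infty$.

\begin{lemma}\label{lem:closure}
Let $\alpha_N\to\alpha>0$. For each $N$, let $(M,B)$ and $(Y,Z)$ be two pairs of martingales indexed by $2^{-N}\mathbb Z\cap[0,1]$ and started at $0$. Assume the following.
\begin{enumerate}
\item[(i)] The increments of $B$ and of $Z$ are Gaussian and independent of the past of their pair.
\item[(ii)] $M_1=\pm1$, $\E M_q^2=\E Z_q^2=q$, $\E B_q^2=\E M_qB_q=:\rho_N(q)$, and $\E\operatorname{dist}(Y_1,I)^2\to0$ as $N\to\infty$.
\item[(iii)] $\alpha_N\E\big((Y-Z)_t-(Y-Z)_s\big)^2\le\rho_N(t)-\rho_N(s)$ for $s<t$.
\end{enumerate}
Then $\alpha$ is feasible.
\end{lemma}

\begin{proof}
Each $\rho_N$ is $1$-Lipschitz by Cauchy--Schwarz, so all second moments are bounded. Take a subsequential limit in law at the dyadic times. Uniform integrability preserves the martingale property and (ii), independence passes to the limit, and Fatou's lemma preserves (iii). In the limit $Y_1\in I$. The four processes are uniformly continuous in $L^2$, so they extend to $[0,1]$ with the same properties in the completed right-continuous filtrations. Thus $(M,B)$ is a column scheme.

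Now replace $Y_q$ by its conditional expectation given the whole path of $Z$. By (i) this equals $\E[Y_1|Z_t,\,t\le q]$. The terminal value stays in $I$, and Jensen's inequality preserves (iii). Martingale representation gives a row scheme.
\end{proof}

In particular, $\alpha_*$ itself is feasible.

The lemma also relates $\alpha_*$ to algorithms. By \cite[Theorems 1.2 and 1.16]{HSS}, the empirical laws of $|(Gx)_i|$ attainable by Lipschitz algorithms on the cube form the $2$-Wasserstein closure of the laws of $|\int_0^1\sigma\,dZ|$. Here $\sigma\ge0$ and $w$ range over progressively measurable controls with
\[
\E w_q^2=1,\qquad\Big|\int_0^1w\,dW\Big|=1,\qquad\alpha\E(\sigma_q-1)^2\le(\E w_q)^2 .
\]
Let $\alpha_{Lip}$ be the supremum of the densities at which this closure contains a law supported in $[0,\kappa]$. Lemma \ref{lem:closure}, applied with $M=\int w\,dW$ and $B=\int(\E w)\,dW$, gives
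\begin{equation}\label{eq:lip}
\alpha_{Lip}\le\alpha_* .
\end{equation}
This is the only place where we use a result of \cite{HSS}.

\section{Ultrametric OGP versus union bounds}

We first show that some tree is forbidden at every density above $\alpha_*$. The rest of the section shows that union bounds cannot detect this near $\alpha_*$.

\subsection{Wide trees are forbidden above $\alpha_*$}\label{sec:wide}

We use the following consequence of Gordon's min--max theorem \cite{Gor}. If $\mathcal B\subset S^{n-1}\times\R^m$ is closed and $w\in\R^n$, $z\in\R^m$ are independent standard Gaussian vectors, then
\begin{equation}\label{eq:gordon}
\P\big(\exists(e,y)\in\mathcal B:\ Ge=y\big)\le2\,\P\big(\exists(e,y)\in\mathcal B:\ \|y-z\|\le\langle w,e\rangle\big).
\end{equation}

Fix $\eps>0$ and an integer $J$. Given a coloring of $[n]$ with $J$ colors, let $i$ be uniform on $[n]$. Call $w\in\R^n$ \emph{balanced} if $w_i$ can be coupled with a standard normal $g$, independent of the color of $i$, so that $\E(w_i-g)^2\le\eps^2$. Balanced vectors in $\R^m$ are defined in the same way. The balanced vectors form a compact set. By the law of large numbers in Wasserstein distance, a standard Gaussian vector is balanced with probability tending to one, uniformly over colorings.

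\begin{lemma}\label{lem:gordon}
Let $K\eps^2>2(1+\alpha)\log J$. With probability tending to one, the following holds for all colorings of $[n]$ and $[m]$ and all orthonormal $e_1,\dots,e_K\in\R^n$. There are balanced vectors $w_j\in\R^n$ and $z_j\in\R^m$ with
\[
\frac1K\sum_{j=1}^K\big(\|Ge_j-z_j\|-\langle w_j,e_j\rangle\big)\le\eps\sqrt n .
\]
\end{lemma}

\begin{proof}
Fix the colorings. Let $F(e,y)$ be the minimum of $\|y-z\|-\langle w,e\rangle$ over balanced $z$ and $w$. Applying (\ref{eq:gordon}) to $\mathcal B=\{F\ge1\}$ shows that $\sup_eF(e,Ge)\le1$ with probability at least $1/2$ for large $n$. Let $\Xi(G)$ be the supremum of $K^{-1}\sum_jF(e_j,Ge_j)$ over orthonormal families. Then $\Xi$ has median at most $1$, and orthonormality makes it $K^{-1/2}$-Lipschitz in the Frobenius norm. Gaussian concentration gives $\P(\Xi>\eps\sqrt n)\le\exp(-K(\eps\sqrt n-1)^2/2)$. Now sum over the $J^{m+n}$ colorings.
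\end{proof}

Let $Q^{L,K}$ be the pattern indexed by words in $[K]^L$ whose entries are the length of the common prefix divided by $L$.

\begin{proposition}\label{prop:wide}
If $\alpha>\alpha_*$, then some $Q^{L,K}$ is forbidden. Consequently $\lim_s\alpha_{ult_s}\le\alpha_*$.
\end{proposition}

\begin{proof}
Suppose that no $Q^{L,K}$ is forbidden at $\alpha$. We show that $\alpha$ is feasible. Fix $L=2^N$ and $\eps>0$, and put $J=\lceil2\eps^{-2}+1\rceil^{2L}$. Choose $K$ large, then $\eta$ small, then $n$ large. Take a matrix $G$ that has a copy of $Q^{L,K}$ with tolerance $\eta$, has norm at most $C\sqrt n$, and satisfies the conclusion of Lemma \ref{lem:gordon}.

For a node $v$ of depth $|v|$, let $\bar x_v$ be the average of the solutions below it. For its children $vj$, put $d_{vj}=\sqrt L(\bar x_{vj}-\bar x_v)$. At $\eta=0$ we have $\|\bar x_v\|^2=|v|/L+O(1/K)$, and the Gram matrix of $(d_{vj})_j$ is $(1+O(L/K))(\mathrm{Id}-\1\1^T/K)$. By polar decomposition there are orthonormal vectors $e_{vj}$ with $K^{-1}\sum_j\|d_{vj}-e_{vj}\|\le\eps$.

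We construct vectors $w_v,z_v$ from the root downwards. At a node $v$, color coordinate $i$ by the list of the numbers $\sqrt n\,(\bar x_{v'})_i$ and $(w_{v'})_i$, where $v'$ runs over the path to $v$. Each number is rounded to $\eps\mathbb Z\cap[-1/\eps,1/\eps]$. Color the rows in the same way, using $G\bar x_{v'}$ and $z_{v'}$. Lemma \ref{lem:gordon} supplies balanced vectors for the children with
\begin{equation}\label{eq:onestep}
\frac1K\sum_j\big(\|Gd_{vj}-z_{vj}\|-\langle w_{vj},d_{vj}\rangle\big)\le C'\eps\sqrt n .
\end{equation}

Choose a path $v_0,\dots,v_L$, a coordinate $i$ and a row $i'$ uniformly at random. Set
\[
M_l=\sqrt n\,(\bar x_{v_l})_i,\qquad g_l=(w_{v_l})_i,\qquad Y_l=(G\bar x_{v_l})_{i'},\qquad g'_l=(z_{v_l})_{i'} .
\]
Both $M$ and $Y$ are bounded martingales, $M_L=\pm1$, and $Y_L\in I$. Let $\eps\to0$ and take a subsequential limit in law. In the limit $M_0=Y_0=0$ and $\E M_l^2=l/L$. By balance, $g_l$ is standard normal and independent of $(M_j,g_j)_{j<l}$, and the same holds for $g'_l$ and $(Y_j,g'_j)_{j<l}$.

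Put $b_l=\E g_l(M_l-M_{l-1})$ and $D_l=Y_l-Y_{l-1}-g'_l/\sqrt L$. Balance holds along each path separately. So the law of $g'=(g'_1,\dots,g'_L)$ given the path tends to the standard Gaussian law, uniformly over paths. Apply Cauchy--Schwarz for each path and then average using (\ref{eq:onestep}). In the limit this gives
\[
\sqrt\alpha\,\E[D_l\phi(g')]\le b_l\,(\E\phi(g')^2)^{1/2}
\]
for every bounded continuous $\phi$. Hence $\alpha\E\big(\E[D_l|g']\big)^2\le b_l^2$.

The variables $\E[D_l|g']$ are martingale increments, so they are orthogonal. Therefore $M_l$, $B_l=\sum_{j\le l}b_jg_j$, $\E[Y_l|g']$ and $Z_l=\sum_{j\le l}g'_j/\sqrt L$ satisfy the hypotheses of Lemma \ref{lem:closure}, and $\alpha$ is feasible.

Finally, if $Q^{L,K}$ is forbidden with tolerance $\eta<1/L$, it remains forbidden when its zero entries are raised to $\eta/2$. The resulting pattern is regular.
\end{proof}

\subsection{A single edge}\label{sec:seg}

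Let $(X,W)$ stand for either a column scheme $(M,B)$ or a row scheme $(Y,Z)$. A \emph{segment} on $[s,t]$ consists of a function $R>0$ with $R'=-1$, and a martingale $\mu_q$ of probability measures on $\R$ with mean $X_q$ and integrable variance $V_q$. Its \emph{defect} is
\begin{equation}\label{eq:defect}
\sD(s,t)=\E\KL(\mu_t\|\mu_s)-\int_s^t\frac{d\,\E[X_qW_q]}{R(q)}+\frac12\int_s^t\frac{\E V_q}{R(q)^2}\,d\langle W\rangle_q .
\end{equation}
For any martingale of probability measures and any $\cF_s$-measurable probability measure $\pi$, we have the standard identity
\begin{equation}\label{eq:comp}
\E\KL(\mu_t\|\pi)=\E\KL(\mu_t\|\mu_s)+\E\KL(\mu_s\|\pi).
\end{equation}
It shows that the defect is additive over adjacent intervals.

\begin{lemma}\label{lem:seg}
We have $\sD(s,t)\ge0$. Suppose that $\sD(s,t)=0$ and that the $\mu_q$ are supported in a fixed bounded interval. Let $T_q$ be the third central moment of $\mu_q$, and put $u=V/R$ and $z=T/R^2$. Then $u$ and $z$ are continuous on $[s,t]$, and
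\begin{equation}\label{eq:sl}
dX=u\,dW,\qquad du=\frac{u\,dq-u^2\,d\langle W\rangle}{R}+z\,dW .
\end{equation}
If moreover $\langle W\rangle_t>\langle W\rangle_s$, then the law of $V_t$ has no atom in $(0,\infty)$.
\end{lemma}

\begin{proof}
For each $x$, the process
\[
\cE_q(x)=\exp\Big(\int_s^q\frac{x-X}{R}\,dW-\frac12\int_s^q\frac{(x-X)^2}{R^2}\,d\langle W\rangle\Big)
\]
is a martingale started at $1$, because $X$ is bounded. So $\P(d\omega)\cE_t(x)\mu_s(dx)$ is a probability measure. The last two terms of (\ref{eq:defect}) add up to $-\E\int\log\cE_t\,d\mu_t$. Thus $\sD(s,t)$ is the relative entropy of $\P(d\omega)\mu_t(dx)$ with respect to this measure, and it is nonnegative.

If it vanishes, then $\mu_t=\cE_t\mu_s$, and conditioning gives $\mu_q=\cE_q\mu_s$. Hence $d\mu_q(dx)=(x-X)\mu_q(dx)\,dW/R$. Taking moments gives $dX=V\,dW/R$ and $dV=T\,dW/R-V^2d\langle W\rangle/R^2$, which is (\ref{eq:sl}).

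For the last claim, $\mu_t(dx)$ is proportional to $e^{\xi x-\tau x^2/2}\mu_s(dx)$, where
\[
\tau=\int_s^t\frac{d\langle W\rangle}{R^2}>0,\qquad\xi=\int_s^t\frac{dW}{R}+\int_s^t\frac{X\,d\langle W\rangle}{R^2}.
\]
By Girsanov's theorem, the law of $\xi$ given $\cF_s$ is $\int\cN(\tau x,\tau)\mu_s(dx)$, which has a density. For fixed $\mu_s$, the variance of the tilted measure is a real-analytic function of $\xi$. It is integrable over $\R$, since it is the derivative of the bounded mean. So it takes each positive value only on a discrete set.
\end{proof}

\subsection{Trees as electrical networks}\label{sec:trees}

Let $Q$ be a pattern. For $q\in[0,1)$, the relation $Q_{ij}>q$ is an equivalence relation on $[k]$. An \emph{edge} is a set $e\subset[k]$ that is an equivalence class for some $q$. It is a class exactly for $q$ in an interval $[s_e,t_e)$, and
\begin{equation}\label{eq:Qsum}
Q=\sum_e(t_e-s_e)\1_e\1_e^T .
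\end{equation}
Singletons have $t_e=1$ and are called \emph{leaf edges}. Every other edge is \emph{inner} and splits at time $t_e<1$ into at least two children $c$.

Define the resistance $R_e$ and a weighted average $S_e:\R^e\to\R$ recursively. For a leaf edge, $R_e(q)=1-q$ and $S_e$ is the identity. For an inner edge,
\[
\frac1{R_e(t_e)}=\sum_c\frac1{R_c(t_e)},\qquad R_e(q)=R_e(t_e)+t_e-q,\qquad S_e=\sum_c\theta_cS_c,\qquad\theta_c=\frac{R_e(t_e)}{R_c(t_e)} .
\]
Let $\ell_Q(q)$ be the number of edges at level $q$, and let $\lambda_Q(q)$ be the sum of $1/R_e(q)$ over these edges. The function $\lambda_Q$ is continuous. Since $R_e(q)\le1-q$, we have
\begin{equation}\label{eq:lam}
\lambda_Q'(q)=\sum_{e:\,s_e\le q<t_e}R_e(q)^{-2},\qquad\ell_Q(q)\le(1-q)\lambda_Q(q).
\end{equation}

A bounded martingale $X$ can be run along the tree, with conditionally independent continuations at each branch point. Formally, define martingales $\nu^e_q$ of probability measures on $\R^e$ as follows. Put $\nu^e_1=\delta_{X_1}$ for a leaf edge, put $\nu^e_{t_e}=\bigotimes_c\nu^c_{t_e}$ for an inner edge, and put $\nu^e_q=\E[\nu^e_{t_e}|\cF_q]$. Set
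\[
\cL_Q(X)=\E\bigotimes_{e:\,s_e=0}\nu_0^e .
\]
The marginal of $\cL_Q(X)$ on $A$ is $\cL_{Q_A}(X)$. If $M$ is a sign martingale, the $(i,j)$ second moment of $\cL_Q(M)$ is $\E M_{Q_{ij}}^2=Q_{ij}$. So $(\cL_Q(M),\cL_Q(Y))$ is a type for every row scheme $Y$.

Let $\mu^e_q$ be the image of $\nu^e_q$ under $S_e$. Together with $R_e$ it forms a segment. Write $\sD_e^{\rm col}$ or $\sD_e^{\rm row}$ for its defect over the whole edge. For a leaf edge this means the limit as the upper endpoint tends to $1$. Cumulants add under independence, so at a branch point
\begin{equation}\label{eq:cum}
\frac{V^e}{R_e}=\sum_c\theta_c\frac{V^c}{R_c},\qquad\frac{T^e}{R_e^2}=\sum_c\theta_c\frac{T^c}{R_c^2}.
\end{equation}
For a sign martingale, induction from the leaves gives $\E V^e_q=R_e(q)$.

Finally, let
\[
\psi(q)=\log2-\sum_{j\ge1}\frac{q^j}{2j(2j-1)}
\]
be the entropy of a sign with mean $\sqrt q$. It is strictly concave, and $\psi(1-t)=O(t\log(1/t))$ as $t\to0$. Let $M^{\rm tel}_q=\pm\sqrt q$ be the symmetric Markov process that changes sign at rate $1/(4q)$. It is a sign martingale.

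\begin{proposition}\label{prop:tree}
For every pattern, every column scheme, and every row scheme with $\int a/(1-q)<\infty$,
\begin{align}
\Ent\cL_Q(M)&\ge\frac12\int_0^1\lambda_Q\beta+\sum_e\sD^{\rm col}_e,\label{eq:col}\\
\KL\big(\cL_Q(Y)\,\|\,\cN(0,Q)\big)&\le\frac12\int_0^1\lambda_Qa-\sum_e\sD^{\rm row}_e,\label{eq:row}\\
\Ent\cL_Q(M^{\rm tel})&\ge\int_0^1\ell_Q\,|\psi'| .\label{eq:tel}
\end{align}
For a single leaf and any $s<1$,
\begin{align}
\frac12\int_s^1\frac{\beta}{1-q}+\sD^{\rm col}(s,1)&\le\E\psi(M_s^2)\le\psi(s),\label{eq:leafcol}\\
\E\KL\big(\mathrm{Law}(Y_1|\cF_s)\,\|\,\cN(Y_s,1-s)\big)&\le\frac12\int_s^1\frac a{1-q}.\label{eq:leafrow}
\end{align}
\end{proposition}

\begin{proof}
\emph{Columns.} Along an edge, data processing and (\ref{eq:defect}) give
\[
\E\Ent\nu^e_s-\E\Ent\nu^e_t=\E\KL(\nu^e_t\|\nu^e_s)\ge\E\KL(\mu^e_t\|\mu^e_s)=\sD(s,t)+\frac12\int_s^t\frac\beta{R_e}.
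\]
Entropy is additive at branch points, so summing over the edges proves (\ref{eq:col}). The same inequality and Jensen's inequality prove (\ref{eq:leafcol}). For $M^{\rm tel}$, apply data processing to one coordinate in place of $S_e$. The edge $e$ then contributes at least $\psi(s_e)-\psi(t_e)$, which proves (\ref{eq:tel}).

\emph{Rows.} Put $\gamma^e_q=\cN(Y_q\1,\,Q_e-q\1\1^T)$ and $F_e(q)=\E\KL(\nu^e_q\|\gamma^e_q)$. The quantity $F_e$ is additive at branch points. By induction, the weight vector $\vartheta$ of $S_e$ satisfies $(Q_e-q\1\1^T)\vartheta=R_e(q)\1$. So under $\gamma^e_q$ the variable $S_e(x)$ has law $\cN(Y_q,R_e(q))$ and is independent of $x-S_e(x)\1$. The law of the latter does not depend on $q$ or $Y_q$. Hence $d\gamma_t^e/d\gamma_s^e$ is a function of $S_e$, and (\ref{eq:comp}) gives
\[
F_e(s)+\E\KL(\nu^e_t\|\nu^e_s)=F_e(t)+\frac12\log\frac{R_e(s)}{R_e(t)}+\frac{\E V_s}{2R_e(s)}-\frac{\E V_t}{2R_e(t)}
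=F_e(t)+\int_s^t\Big(\frac{1+\E\sigma^2}{2R_e}-\frac{\E V}{2R_e^2}\Big).
\]
The second equality uses $(\E V)'=-\E\sigma^2$. Since $d\,\E[YZ]=\E\sigma\,dq$, data processing and (\ref{eq:defect}) now give
\begin{equation}\label{eq:rowedge}
F_e(s)+\sD(s,t)\le F_e(t)+\frac12\int_s^t\frac a{R_e}.
\end{equation}

For a leaf edge, apply the same computation on $[s,1]$ to the segment $\mu_q*\cN(0,\eps)$ with $R=1+\eps-q$. Its terminal value $F(1)$ is zero. Letting $\eps\to0$ and using lower semicontinuity of $\KL$ proves (\ref{eq:leafrow}). In particular $F_e(t)\to0$ as $t\to1$. Summing (\ref{eq:rowedge}) over the edges proves (\ref{eq:row}).
\end{proof}

\subsection{What sharpness would imply}

From now on, fix schemes $(M,B)$ and $Y$ with $\alpha_*a\le\beta$. By (\ref{eq:leafcol}) we have $\int a/(1-q)<\infty$. So Proposition \ref{prop:tree} already gives $\tilde\alpha(Q)\ge\alpha_*$ for every $Q$. The next lemma describes sequences of weights for which this bound is asymptotically attained.

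\begin{lemma}\label{lem:limit}
Let $\alpha_N\to\alpha_*$, and let $\lambda_N\ge0$ be nondecreasing functions on $[0,1)$. Suppose that
\begin{equation}\label{eq:hyp}
\frac12\int\lambda_N\beta'\le1\le\frac{\alpha_N}2\int\lambda_Na'
\end{equation}
for the budget $\beta'$ of every column scheme and the cost $a'$ of every row scheme. Then a subsequence of $\lambda_N$ converges pointwise to a function $\lambda\le4/(1-q)^2$ with the following properties.
\begin{enumerate}
\item[(a)] $\frac12\int\lambda_N\beta\to\frac12\int\lambda\beta=1$, and $\frac{\alpha_*}2\int\lambda_Na\to1$.
\item[(b)] $q_*:=\inf\{q:\lambda(q)>0\}<1$, and $\alpha_*a=\beta$ almost everywhere on $(q_*,1)$.
\item[(c)] $Y$ minimizes $\int\lambda a'$ among all row schemes.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{eq:ex1}) and monotonicity, $\lambda_N(q)\le4/(1-q)^2$. Helly's theorem gives a convergent subsequence. We claim that
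\begin{equation}\label{eq:allrows}
1\le\frac{\alpha_*}2\int\lambda a'\qquad\text{for every row scheme }Y'.
\end{equation}
If $a'=O((1-q)^2)$ near $1$, this follows from dominated convergence. In general, use the control $(1-\eps)\sigma'+\eps\sigma^0$ until time $\tau_j$, and the clipped control $\sigma^0$ afterwards. The terminal value has modulus at most $\kappa-\eps\kappa/2+\sum_{i\ge j}r_i$, which is at most $\kappa$ for large $j$. By (\ref{eq:ex2}) this scheme satisfies (\ref{eq:allrows}). By convexity, its weighted cost is at most
\[
\int\lambda a'+\eps\int\lambda a^0+\int_{\tau_j}^1\lambda a^0 .
\]
Letting $j\to\infty$ and then $\eps\to0$ proves the claim. By Fatou's lemma,
\[
1\le\frac{\alpha_*}2\int\lambda a\le\frac12\int\lambda\beta\le\liminf_N\frac12\int\lambda_N\beta\le1 .
\]
So equality holds throughout, which gives (b), (c) and the first part of (a). The second part follows from Fatou's lemma and $\alpha_*a\le\beta$.
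\end{proof}

\subsection{Branching forces a defect}

The following lemma is the central step. Its bound is uniform over all trees.

\begin{lemma}\label{lem:branch}
Suppose that $\alpha_*a=\beta$ almost everywhere on $(q_*,1)$. For every $\eps>0$ there is a $\gamma>0$ with the following property. If $e$ is an inner edge of any pattern with
\[
R_e(t_e)\ge\eps\qquad\text{and}\qquad t_e-\max(s_e,q_*)\ge\eps^2,
\]
then the sum of $\sD^{\rm col}+\sD^{\rm row}$ over $e$ and its descendants is at least $\gamma$.
\end{lemma}

\begin{proof}
Suppose that there are such edges $e_N$ for which the sum tends to zero. Write $t_N=t_{e_N}$. We pass to subsequences freely.

\emph{Step 1: the local shape.} An inner edge has at least two children, so $t_N\le1-2\eps$. By (\ref{eq:lam}), the total conductance $\Lambda(q)$ of the descendants of $e_N$ satisfies $\Lambda'\le\Lambda^2$. Hence $\Lambda\le2/\eps$ up to time $t_N+\eps/2$. Until then there are at most $2/\eps$ descendants at each level, and each has resistance at least $\eps/2$. We may therefore assume that this part of the tree has a fixed shape, that its branching times and resistances converge, and that $t_N\to t$.

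Call a descendant \emph{short} if its upper endpoint tends to $t$. Let $c_1,\dots,c_d$ be the descendants that are not short and whose parent is $e_N$ or is short. Then $d\ge2$. There is an $\eta\in(0,\eps^2)$ such that, for each $s\in(0,\eta)$ and all large $N$, the edge $e_N$ covers $[t-\eta,t-s]$ and every $c_i$ covers $[t+s,t+\eta]$. Let $R_0$ and $R_i$ be the limiting resistance functions of $e_N$ and $c_i$. Then
\begin{equation}\label{eq:jump}
\frac1{R_0(t)}=\sum_{i=1}^d\frac1{R_i(t)}>\frac1{R_1(t)} .
\end{equation}

\emph{Step 2: limiting segments.} Let $X$ be $M$ or $Y$. Define sets of random variables by $\cK_1=\{X_q:q\in[0,1]\}$ and
\[
\cK_r=\big\{\E[fg|\cF_q]:\ f\in\cK_j,\ g\in\cK_{r-j},\ 0<j<r,\ q\in[0,1]\big\}.
\]
For fixed $f\in L^2$, the set $\{\E[f|\cF_q]\}_q$ is totally bounded in $L^2$, because its squared distances are the increments of a bounded monotone function. By induction, each $\cK_r$ is uniformly bounded and is totally bounded in $L^2$.

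By the recursive definition of $\nu^e_q$, all its mixed moments of order $r$ lie in $\cK_r$. So the $r$th moment of $\mu^e_q$ lies in the convex hull of $\cK_r$, which is totally bounded and does not depend on the tree.

We may thus assume that all moments of $\mu^{e_N}_{t_N}$ and of $\mu^{c_i}_{t+\eta}$ converge in $L^2$. Taking conditional expectations of the limits gives segments $\mu^0$ on $[t-\eta,t)$ and $\mu^i$ on $(t,t+\eta]$. The last two terms of (\ref{eq:defect}) converge. The first term is lower semicontinuous, by Fatou's lemma and the joint lower semicontinuity of $\KL$. So the limiting segments have zero defect on compact subintervals, and Lemma \ref{lem:seg} applies to them.

Write $u^i,z^i$ for their normalized moments in the column case, and $\sigma^i,\zeta^i$ in the row case. By (\ref{eq:sl}), $\sigma^i$ is a version of the control $\sigma$. Since $dM=u^i\,dB$ and $\E M_q^2=q$, we also have
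\begin{equation}\label{eq:beta}
\E u^i=1,\qquad\beta=1/\E(u^i)^2>0 .
\end{equation}
On $(t,t+\eta]$, each of $u^1,\dots,u^d$ represents $M$ as an integral against $B$, so these processes coincide. Their martingale parts then coincide too, and so $z^1=\dots=z^d$. The same holds for the rows. We drop the superscripts.

\emph{Step 3: continuity at the branch point.} The four processes are bounded, and they have one-sided limits at $t$ by martingale convergence. Consider a piece $[s',s'']$ of an edge on which $R\ge\eps/2$. By (\ref{eq:defect}) and Cauchy--Schwarz,
\[
\E\KL(\mu_{s''}\|\mu_{s'})\le\sD(s',s'')+C\sqrt{s''-s'} .
\]
By Pinsker's inequality, $V/R$ and $T/R^2$ change over this piece by at most $C(\sD(s',s'')+\sqrt{s''-s'})^{1/2}$ in $L^1$.

Apply this to the boundedly many pieces between the levels $t-s$ and $t+s$, and use (\ref{eq:cum}) at the branch points. Let $N\to\infty$ and then $s\to0$. We find that each left limit at $t$ is a convex combination of the $d$ corresponding right limits. Those coincide by Step 2. Hence $u,z,\sigma,\zeta$ are continuous at $t$.

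\emph{Step 4: the contradiction.} By the hypothesis and (\ref{eq:beta}),
\[
\alpha_*\,\E(1-\sigma)^2\;\E u^2=1
\]
on both sides of $t$. It\^o's formula and (\ref{eq:sl}) give
\[
\frac d{dq}\E u^2=\beta\E z^2+\frac2R\big(\E u^2-\beta\E u^3\big),\qquad
\frac d{dq}\E(1-\sigma)^2=\E\zeta^2-\frac2R\E\sigma(1-\sigma)^2 .
\]
Taking the logarithmic derivative of the identity therefore yields
\begin{equation}\label{eq:key}
\frac{\E\zeta^2}{\E(1-\sigma)^2}+\frac{\E z^2}{(\E u^2)^2}=\frac{2\Gamma}R,\qquad
\Gamma=\frac{\E\sigma(1-\sigma)^2}{\E(1-\sigma)^2}+\frac{\E u^3}{(\E u^2)^2}-1 .
\end{equation}
This holds with $R=R_0$ to the left of $t$ and with $R=R_1$ to the right. By Step 3, everything in (\ref{eq:key}) except $R$ is continuous at $t$. So (\ref{eq:jump}) forces $\Gamma(t)=0$.

Now $\sigma\ge0$, and Cauchy--Schwarz gives $(\E u^2)^2\le\E u\,\E u^3=\E u^3$. Thus $\Gamma(t)=0$ requires equality in Cauchy--Schwarz, which means that $u_t$ takes a single positive value apart from $0$. As $\E u_t=1$, this value is an atom. But $\mu^0$, extended to time $t$ by its left limit, still has the form $\cE_t\mu^0_{t-\eta}$. So by the last part of the proof of Lemma \ref{lem:seg}, its variance has no positive atom.
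\end{proof}

\subsection{The union-bound gap}

\begin{theorem}\label{thm:main}
For the Gaussian SBP with any margin $\kappa>0$,
\[
\max\Big\{\alpha_{Lip},\ \lim_{s\to\infty}\alpha_{ult_s}\Big\}\ \le\ \alpha_*\ <\ \inf_Q\tilde\alpha(Q)\ \le\ \inf_Q\bar\alpha(Q),
\]
where the infima are over all finite ultrametric patterns. In particular, (\ref{eq:conj}) is false.
\end{theorem}

\begin{proof}
The first inequality is (\ref{eq:lip}) together with Proposition \ref{prop:wide}, and the last was noted after (\ref{eq:rate}). Suppose that the middle inequality fails. Then there are patterns $Q_N$ and numbers $\alpha_N\to\alpha_*$ with $\tilde\alpha(Q_N)<\alpha_N$.

\emph{Step 1: weighted forests.} Fix $N$, and write $Q=Q_N$. Consider the vectors, indexed by $A$, that are dominated coordinatewise by the rates (\ref{eq:rate}) of some type at density $\alpha_N$. They form a convex set, since $\Ent$ is concave and $\KL$ is convex. This set misses the nonnegative orthant. So there are weights $\omega_A\ge0$, not all zero, such that
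\begin{equation}\label{eq:sep}
\sum_A\omega_A\Ent\cL_{Q_A}(M')\le\alpha_N\sum_A\omega_A\KL\big(\cL_{Q_A}(Y')\,\|\,\cN(0,Q_A)\big)
\end{equation}
for all sign martingales $M'$ and all row schemes $Y'$ with $\int a'/(1-q)<\infty$. Normalize the weights so that the supremum of the left side over $M'$ is $1$. Put
\[
\lambda_N=\sum_A\omega_A\lambda_{Q_A},\qquad\ell_N=\sum_A\omega_A\ell_{Q_A}.
\]
From now on, each edge of $Q_A$ is counted with weight $\omega_A$.

Proposition \ref{prop:tree} gives (\ref{eq:hyp}); its second inequality is trivial when $\int a'/(1-q)=\infty$. So Lemma \ref{lem:limit} applies. Comparing part (a) of that lemma with (\ref{eq:col}), (\ref{eq:row}) and (\ref{eq:sep}) shows that the total column and row defect $\sD_N$ of all edges tends to zero. By Helly's theorem we may also assume that $\ell_N\to\ell\le(1-q)\lambda$.

\emph{Step 2: the forests stop branching.} We claim that $\ell=(1-q)\lambda$ almost everywhere. Fix $q_*<t_1<t_2<t_3<1$ and $\eps>0$ with $\eps^2<t_1-q_*$. Consider the edges that meet $[t_1,t_2]$ and end by time $t_3$. Each contributes at most $\int_edq/R_e$ to $\int_{t_1}^{t_2}\lambda_N$. We divide them into three classes.
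\begin{itemize}
\item Edges with $R_e(t_e)<\eps$. Since $R_e\le1$, they satisfy
\[
\int_e\frac{dq}{R_e}\le\frac{\eps\log(1/\eps)}{1-\eps}\int_e\frac{dq}{R_e^2}.
\]
By (\ref{eq:lam}), the integrals on the right add up to at most $\lambda_N(t_3)$.
\item Edges with $R_e(t_e)\ge\eps$ and length less than $\eps^2$. Each contributes at most $\eps$. There are at most $\ell_N(t_3)$ of them, because every branching increases the number of edges.
\item The remaining edges. Each contributes at most $1/\eps$, and Lemma \ref{lem:branch} applies to it. A path from the root contains at most $\eps^{-2}$ of them. So their number is at most $\sD_N/(\gamma\eps^2)$, which tends to zero.
\end{itemize}
Letting $N\to\infty$ and then $\eps\to0$ shows that these edges contribute nothing in the limit. An edge that survives past $t_3$ has $R_e(q)\ge t_3-q$. Hence
\[
\int_{t_1}^{t_2}\lambda\le\int_{t_1}^{t_2}\frac{\ell(q)}{t_3-q}\,dq .
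\]
Letting $t_3\to1$ proves the claim.

\emph{Step 3: the limit is a star.} Let $\pi$ be the measure on $[0,1)$ with $\pi[0,q]=\ell(q+)$. We use, in order, (\ref{eq:tel}) with Fatou's lemma, then (\ref{eq:leafcol}), then Step 2:
\[
1\ge\int\ell\,|\psi'|=\int\psi(s)\,\pi(ds)\ge\int\pi(ds)\,\frac12\int_s^1\frac\beta{1-q}=\frac12\int\lambda\beta=1 .
\]
So for $\pi$-almost every $s$, we have $\sD^{\rm col}(s,1)=0$ and, by strict concavity of $\psi$, $M_s^2=s$ almost surely.

Suppose that two points $s<t$ have these properties. Then the single-leaf segment on $[s,t]$ has zero defect, and its terminal variance $1-M_t^2$ is a positive constant. Moreover $\langle B\rangle_t>\langle B\rangle_s$, because $dM=u\,dB$ and $\E M_q^2$ increases. This contradicts Lemma \ref{lem:seg}. Hence $\pi$ is a single atom, and $\lambda$ is a multiple of $\1_{q>q_*}/(1-q)$ almost everywhere.

\emph{Step 4: the law of the margin.} Let $\nu_0$ be $\cN(0,1-q_*)$ conditioned on $I$, and put $d_0=-\log\cN(0,1-q_*)(I)$. Let $X$ be a Brownian motion started from $0$ at time $q_*$ and conditioned on $X_1\in I$. It is the strong solution of
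\[
dX=v\,dq+dZ,\qquad v_q=\partial_x\log\cN(x,1-q)(I)\big|_{x=X_q}.
\]
The drift $v$ is a martingale started at $0$, and $\frac12\int\E v^2=d_0$ by Girsanov's theorem. The process $Y'=X+(1-q)v=\E[X_1|\cF_q]$, set to zero before $q_*$, is a row scheme. It satisfies $dv=(\sigma'-1)\,dZ/(1-q)$, so $\frac12\int_{q_*}^1a'/(1-q)=d_0$. Lemma \ref{lem:limit}(c) and (\ref{eq:leafrow}) now give
\[
\E\KL\big(\mathrm{Law}(Y_1|\cF_{q_*})\,\|\,\cN(Y_{q_*},1-q_*)\big)\le d_0 .
\]
For a law $\nu$ on $I$ we have $\KL(\nu\|\cN(y,1-q_*))\ge d_0$, with equality only if $y=0$ and $\nu=\nu_0$. So $Y_1$ has law $\nu_0$, whose density is bounded below on $I$.

\emph{Step 5: the wall.} For small $t$, put $U=Y_{1-t}+Z_1-Z_{1-t}$. By Chebyshev's inequality and (\ref{eq:leafcol}),
\[
\P(|U-Y_1|>\sqrt t)\le\frac1t\int_{1-t}^1a\le\frac{2\psi(1-t)}{\alpha_*}=O(t\log(1/t)).
\]
It follows that $\P(U>\kappa+\sqrt t)=O(t\log(1/t))$. By Step 4, it also follows that $\P(U>\kappa-2\sqrt t)\ge\sqrt t/C$. On the other hand, shifting the Gaussian increment by $3\sqrt t$ and applying H\"older's inequality gives
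\[
\P(U>\kappa-2\sqrt t)\le C\,\P(U>\kappa+\sqrt t)^{3/4}=o(\sqrt t).
\]
This contradiction completes the proof.
\end{proof}

Hardness proofs use several correlated instances. Suppose that the outputs of an algorithm on $\rho$-correlated inputs have overlap $\rho^D$. The algorithm then produces the pattern $Q$ on instances with correlations $Q_{ij}^{1/D}$. For large $D$, the union bound fails in this setting too.

\begin{corollary}\label{cor:ens}
For every $\kappa>0$ there are $\delta>0$ and $D_0$ such that the following holds for all $\alpha\le\alpha_*+\delta$, all $D\ge D_0$ and every pattern $Q$. Let $G^1,\dots,G^k$ be jointly Gaussian instances with entrywise correlations $Q_{ij}^{1/D}$. Then, for every tolerance $\eta>0$, the expected number of copies of $Q$ in which $x^i$ solves $G^i$ is exponentially large.
\end{corollary}

\begin{proof}
The margins in one row have covariance $(Q_{ij}^{1+1/D})$. By (\ref{eq:Qsum}), this matrix is at most $(1+1/D)Q$ in the positive semidefinite order. By Anderson's inequality, the expected count has rate at least the single-instance rate at margin $\kappa/\sqrt{1+1/D}$.

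By log-concavity, $d(Q)$ is convex in the margin. So $\sup_Qd(Q)/h(Q)$ is a convex function of the margin. It is finite by Theorem \ref{thm:main}, and hence continuous. The strict inequality in that theorem gives the claim.
\end{proof}

\section{Parametric RDT with increasing sequences}

The proof above uses the jump of the resistance at a branch point. Real cluster sizes can change gradually, so one might hope that they close the gap. We show that they do not when the threshold exceeds $1$. The obstruction is different, and it sits at overlap zero.

\subsection{Real cluster sizes}

Take real numbers $1=k_0<k_1<\dots<k_s$, overlaps $1=q_0>\dots>q_s>q_{s+1}=0$, and multipliers $\infty=p_0>p_1\ge\dots\ge p_s\ge p_{s+1}=0$. Put $\Delta_j=k_j-k_{j-1}$ and
\[
c(q)=1+\sum_{j=1}^s\Delta_j\1_{q<q_j},\qquad\hat c(p)=1+\sum_{j=1}^s\Delta_j\1_{p<p_j},\qquad\chi(q)=\int_q^1c .
\]
The function $\chi$ is convex. With primes denoting spatial derivatives, let $\Phi$ and $\Psi$ solve
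\begin{align*}
\partial_q\Phi+\tfrac12(\Phi''+c\,\Phi'^2)&=0,&\Phi(1,x)&=\log\1_I(x),\\
\partial_p\Psi+\tfrac12(\Psi''+\hat c\,\Psi'^2)&=0,&\Psi(p,x)&=\log2\cosh x-p/2\quad\text{for }p\ge p_1 .
\end{align*}
These are nested Gaussian integrals: on the $j$th interval, $e^{k_j\Phi}$ and $e^{k_j\Psi}$ evolve by the heat kernel. Both functions are even in $x$. The function $\Phi$ is concave by Pr\'ekopa's theorem, and $\Psi$ is convex with $|\Psi'|\le1$. For fixed parameters, all spatial derivatives of order at least two are bounded, locally uniformly in $q<1$ and in $p$. Define
\[
\cR=-\Phi(0,0),\qquad\cC=\Psi(0,0)-\frac12\sum_{j=1}^s\Delta_jp_jq_j,\qquad\alpha_{inc}=\inf\frac\cC\cR,
\]
where the infimum is over all $s$ and all parameters.

When the ratios $k_j/k_{j-1}$ are integers, $k_s\cR=d(Q)$, and $k_s\cC$ is the Lagrange dual function of the maximization that defines $h(Q)$. Thus $\cC-\alpha\cR$ continues the union-bound exponent per replica to real cluster sizes. It is the usual Parisi-type functional with the order of the exponents reversed. We take it as the definition of parametric RDT with an increasing ${\bf c}$-sequence, and Theorem \ref{thm:rdt} is a statement about this functional.

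\subsection{Comparison with schemes}

Let $X$ solve $dX=c\,\Phi'(q,X)\,dq+dZ$ with $X_0=0$, and put $\bar\sigma(q,x)=1+\chi(q)\Phi''(q,x)$.

\begin{lemma}\label{lem:rowrdt}
For every row scheme,
\[
\frac12\int\frac a\chi\ge\cR+\frac14\int\frac{\E(\sigma_q-\bar\sigma(q,X_q))^2}{\chi}.
\]
Moreover $x+\chi\Phi'(q,x)\in I$ and $0\le\bar\sigma\le1$. For $q<t<1$,
\begin{equation}\label{eq:fk}
\bar\sigma(q,x)=\E\Big[\bar\sigma(t,X_t)\exp\Big(-\int_q^t\frac c\chi(1-\bar\sigma)\Big)\,\Big|\,X_q=x\Big].
\end{equation}
\end{lemma}

\begin{proof}
On the last interval, $X$ is a Brownian motion conditioned to end in $I$. The process $\Phi'(q,X_q)$ is a martingale on $[0,1)$. Hence $X+\chi\Phi'=\E[X_1|\cF_q]$ takes values in $I$, from any starting point. From the origin it is a row scheme with control $\bar\sigma$. By It\^o's formula, and Girsanov's theorem on the last interval,
\[
\cR=\frac12\int c\,\E\Phi'^2=\frac12\int\chi\,\E\Phi''^2=\frac12\int\frac{\E(\bar\sigma-1)^2}\chi .
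\]

Now take any row scheme with $\int a/\chi<\infty$, and put $v_q=\int_0^q(\sigma-1)\,dZ/\chi$. Then $Z_1+\int cv=Y_1\in I$ and $\int c\,\E v^2=\int a/\chi$. The Bou\'e--Dupuis inequality \cite{BD} states that $\log\E e^{F(Z)}\ge\E[F(Z+\int b)-\frac12\int b^2]$ for $F$ bounded above and $b$ adapted. Applying it on each interval with $b=cv$ gives $\cR\le\frac12\int a/\chi$. The first claim follows by applying this bound to the control $(\sigma+\bar\sigma)/2$ and using the parallelogram identity.

Differentiating the equation for $\Phi$ twice shows that $\bar\sigma(q,X_q)$ has drift $(c/\chi)\bar\sigma(1-\bar\sigma)$. This gives (\ref{eq:fk}). On the last interval $\bar\sigma$ is a normalized variance, so (\ref{eq:fk}) gives $\bar\sigma\ge0$ everywhere. Concavity gives $\bar\sigma\le1$.
\end{proof}

For a column scheme, put
\[
p(q)=\int_0^q\frac\beta{\chi^2},\qquad\xi_q=\int_0^q\frac{dB}\chi+\int_0^q\hat c(p)M\,dp,\qquad\bar M_q=\Psi'(p(q),\xi_q),
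\]
and $y_j(q)=(q-q_j)_+\1_{p(q)<p_j}+(q_j-q)_+\1_{p(q)\ge p_j}$.

\begin{lemma}\label{lem:colrdt}
For every column scheme,
\[
\cC\ge\frac12\int\frac\beta\chi+\frac12\int\Big(\hat c(p)\,\E(\bar M-M)^2+\sum_j\Delta_jy_j\Big)dp(q).
\]
\end{lemma}

\begin{proof}
Fix $t<1$. In this proof all integrals run over $q\in[0,t]$. It\^o's formula gives
\[
\Psi(0,0)=\E\Psi(p(t),\xi_t)-\frac12\int\hat c\,q\,dp+\frac12\int\hat c\,\E(\bar M-M)^2dp .
\]
Comparison with the solutions that are linear in $x$ gives $\Psi(p,x)\ge|x|-p/2+\frac12\sum_j\Delta_j(p_j-p)_+$. We also have $\E|\xi_t|\ge\E\xi_tM_t=\int(\chi+\hat c\,q)\,dp$. Combining these,
\[
\Psi(0,0)\ge\frac12\int\chi\,dp+\frac12\int(\chi+\hat c\,q-1)\,dp+\frac12\sum_j\Delta_j(p_j-p(t))_++\frac12\int\hat c\,\E(\bar M-M)^2dp .
\]
Now $\chi+\hat c\,q-1=\sum_j\Delta_j(q_j\1_{p<p_j}+y_j)$, and $q_j\min(p_j,p(t))+(p_j-p(t))_+\ge p_jq_j$. Let $t\to1$.
\end{proof}

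We also need derivative bounds that do not depend on the number of levels.

\begin{lemma}\label{lem:smooth}
Let $f$ be one of the solutions above, with time variable $t$ and coefficient $\gamma\ge0$ in place of $c$ or $\hat c$. Suppose that $|f''|\le A$ on $[t_0,t_1]\times\R$ and $\int_{t_0}^{t_1}\gamma\le A$. Then $|f''''|\le C(A)$ on $[t_0,t_1-1/A]\times\R$.
\end{lemma}

\begin{proof}
Put $g=f''$ and $\mathsf L=\partial_t+\frac12\partial_x^2+\gamma f'\partial_x$. Differentiating the equation gives
\[
\mathsf Lg^2=g'^2-2\gamma g^3,\qquad\mathsf Lg'^2=g''^2-6\gamma gg'^2,\qquad\mathsf Lg''^2=g'''^2-8\gamma gg''^2-6\gamma g'^2g'' .
\]
Run the diffusion with generator $\mathsf L$ from $(t,x)$. The first identity bounds $\E\int g'^2$. By Gronwall's inequality, the second gives $g'(t,x)^2\le C\,\E g'(r,X_r)^2$ for $r>t$. Averaging over $r$ bounds $g'$ up to time $t_1-1/(2A)$.

On this range the second identity now bounds $\E\int g''^2$, and the third gives $g''(t,x)^2\le C(1+\E g''(r,X_r)^2)$. Average over $r$ once more.
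\end{proof}

\subsection{Increasing sequences do not suffice}

\begin{theorem}\label{thm:rdt}
For every $\kappa>0$ we have $\alpha_{inc}\ge\alpha_*$. If $\alpha_{inc}>1$, which holds for all sufficiently large $\kappa$, then
\[
\alpha_{inc}>\alpha_*\ge\max\Big\{\alpha_{Lip},\ \lim_{s\to\infty}\alpha_{ult_s}\Big\}.
\]
\end{theorem}

\begin{proof}
Lemmas \ref{lem:rowrdt} and \ref{lem:colrdt}, applied to our fixed schemes, give $\cC\ge\alpha_*\cR$. Since $\alpha_*(\kappa)\to\infty$, the hypothesis holds for large $\kappa$. Suppose now that $\alpha_{inc}=\alpha_*>1$, and take parameters with $\cC_N/\cR_N\to\alpha_*$.

For $\theta>0$, replace $c$, $\Phi$, $\hat c(p)$ and $\Psi(p,x)$ by $\theta c$, $\Phi/\theta$, $\theta\hat c(\theta^2p)$ and $\Psi(\theta^2p,\theta x)/\theta$. This preserves both equations and divides every term in the inequalities of Lemmas \ref{lem:rowrdt} and \ref{lem:colrdt} by $\theta$. We use it to normalize $\cC_N=1$.

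Lemma \ref{lem:limit} then applies to $\lambda_N=1/\chi_N$. By its part (a), the remainder terms in Lemmas \ref{lem:rowrdt} and \ref{lem:colrdt} tend to zero. The limit $\chi=1/\lambda$ is convex on $(q_*,1)$. Write $c=-\chi'$, so that $c\ge\chi>0$. We will show that the rows force $\beta$ to fall linearly near $q=0$, while the columns allow only a quadratic fall.

\emph{Step 1: $q_*=0$.} Suppose that $q_*>0$. Condition $Y_1$ on the increments of $Z$ after time $q_*$. This gives a row scheme $\tilde Y$ whose cost after $q_*$ is $a-\E(\sigma-\tilde\sigma)^2$. By Lemma \ref{lem:limit}(c), $\tilde\sigma=\sigma$ after $q_*$. So $Y_1=Y_{q_*}+\tilde Y_1$ is a sum of independent centered variables.

The first summand is nonzero, because $a\le1/\alpha_*<1$. Hence $\|\tilde Y_1\|_\infty<\kappa$. By (\ref{eq:ex2}), the clipped scheme for a large enough margin has weighted cost below $\int\lambda a$. A convex combination of it with $\tilde Y$, giving it small weight, still ends in $I$. This contradicts Lemma \ref{lem:limit}(c).

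\emph{Step 2: the rows.} Fix $0<t_1<t_2<1$. By Lemma \ref{lem:rowrdt}, $\int\bar\sigma_N(t_2,x)\,dx\le2\kappa$. So the set $\{x:\bar\sigma_N(t_2,x)>1/2\}$ has Lebesgue measure at most $4\kappa$.

On $[t_1,t_2]$ the ratio $c_N/\chi_N$ is uniformly bounded, by convexity. The drift of $X^N$ there equals $-(c_N/\chi_N)x$ plus a uniformly bounded term. Compare $X^N$ with the Ornstein--Uhlenbeck process by Girsanov's theorem. From any starting point at time $t_1$, the variable $X^N_{t_2}$ then avoids the above set with probability at least some $2\delta>0$ that does not depend on $N$. Two applications of (\ref{eq:fk}) give, for $q\le t_1$,
\begin{equation}\label{eq:sigbound}
\bar\sigma_N(q,\cdot)\le1-\delta,\qquad\bar\sigma_N(q,\cdot)\le\big(\chi_N(t_1)/\chi_N(q)\big)^\delta .
\end{equation}

Along a subsequence, $\sigma^N_q:=\bar\sigma_N(q,X^N_q)\to\sigma_q$ in $L^2$ for almost every $q$. Since $a\le1/\alpha_*$, we have $\E\sigma_q\ge s_0:=1-\alpha_*^{-1/2}>0$. So (\ref{eq:sigbound}) implies that $\chi(0+)<\infty$. It also implies that $\beta=\alpha_*a\ge\delta^2$ almost everywhere on $(0,t_1]$.

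Below, $C$ denotes constants that do not depend on $q$ or $N$. A bound holds \emph{eventually} on $(0,t]$ if, for each $q>0$, it holds on $[q,t]$ for all large $N$.

Since $|\Phi_N''|\le1/\chi_N$ and $\chi(0+)<\infty$, Lemma \ref{lem:smooth} gives $|\bar\sigma_N''|\le C$ eventually on $(0,t_1]$. The function $\bar\sigma_N(q,\cdot)$ is even. The drift of $X^N$ points towards the origin, so $\E(X^N_q)^4\le3q^2$. Therefore $\Var\sigma_q\le Cq^2$.

The drift of $\sigma^N$ is at least $\delta\sigma^N$, because $c_N\ge\chi_N$. Passing to the limit gives $\E\sigma_q\ge e^{\delta q}s_0$. Hence, for almost every small $q$,
\begin{equation}\label{eq:linear}
\beta(q)=\alpha_*a(q)\le\alpha_*(1-e^{\delta q}s_0)^2+Cq^2\le1-q/C .
\end{equation}

\emph{Step 3: a gradient estimate for the columns.} We have $\mathsf L\Psi'''=-3\hat c\,\Psi''\Psi'''$. The function $\Psi'''$ vanishes at $x=0$, and for large $p$ it is nonpositive on $x>0$. By the Feynman--Kac formula it is nonpositive on $x>0$ for all $p$. So $\Psi''(p,\cdot)$ is maximal at $0$.

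Suppose that $\Psi'\le A$ on the box $[p,p+\rho^2/C]\times[0,\rho]$, and that $\hat c(p)A\rho\le C$. Along the diffusion with generator $\mathsf L$, the process $\Psi'$ is a martingale that vanishes at $x=0$. Start the diffusion at $(p,x)$ and compare it with a Brownian motion with constant drift $C/\rho$. The probability that it leaves the box before hitting $0$ is at most $C'x/\rho$. Therefore $\Psi'(p,x)\le C'Ax/\rho$, and
\begin{equation}\label{eq:grad}
\sup_x\Psi''(p,x)\le C'A/\rho .
\end{equation}

\emph{Step 4: the columns.} By Step 2, $1/C\le dp_N/dq\le C$ eventually on $(0,t_1]$. Fix $0<q<q'\le t_1$. Consider the indices $j$ for which either $q_j\le q$ and $p_j>p_N(q')$, or $q_j>q'$ and $p_j\le p_N(q)$. Each has $\int y_j\,dp_N\ge(q'-q)^2/C$, so the sum of their $\Delta_j$ tends to zero. This gives
\[
\hat c_N(p_N(q'))\le c_N(q)+o(1),\qquad c_N(q')\le\hat c_N(p_N(q))+o(1).
\]
Hence $\hat c_N(p_N(q))\to c(q)$ at the continuity points of $c$ in $(0,t_1)$.

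The other remainder in Lemma \ref{lem:colrdt} now shows that, along a subsequence, $\bar M^N_q\to M_q$ in $L^2$ for almost every $q<t_1$. By It\^o's formula,
\[
d\bar M^N=u^N\,dB+\hat c_N\Psi_N''\,(M-\bar M^N)\,dp_N,\qquad u^N_q=\frac{\Psi''_N(p_N(q),\xi^N_q)}{\chi_N(q)} .
\]
By (\ref{eq:grad}) with $A=\rho=1$, the coefficients are uniformly bounded on compact subsets of $(0,t_1)$. So the drift term vanishes in the limit. It follows that $\bar M^N\to M$ in $L^2$ locally uniformly, and that $u^N$ converges locally in $L^2(dq\,d\P)$ to a process $u$ with $dM=u\,dB$. The definition of a column scheme then gives $\E u=1$ and $\beta=1/\E u^2$.

It remains to make the bounds uniform as $q\to0$. The increment $\xi^N_q-\xi^N_{q/2}$ is the sum of two terms. The first is a Gaussian variable, independent of $\cF_{q/2}$, whose variance is eventually at least $q/C$. The second eventually has $L^2$ norm at most $Cq^{3/2}c(q/3)$. Since $qc(q)\le\chi(0+)-\chi(q)\to0$, there is a $t_3>0$ such that $\P(|\xi^N_q|\ge\sqrt q)\ge1/C$ eventually on $(0,4t_3]$.

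We also have $\E(\bar M_q^N)^2\le2q$ eventually, and $\Psi_N'$ is odd and increasing. Therefore $\Psi_N'(p_N(q),\sqrt q)\le C\sqrt q$ eventually on $(0,4t_3]$. Apply (\ref{eq:grad}) on $[p_N(q),p_N(2q)]$ with $\rho=\sqrt q$ and $A=C\sqrt q$. This gives $\Psi_N''(p_N(q),\cdot)\le C$ eventually on $(0,2t_3]$. As $\int_0^{t_1}c<\infty$, Lemma \ref{lem:smooth} then gives $|\Psi_N''''(p_N(q),\cdot)|\le C$ eventually on $(0,t_3]$.

Along a further subsequence, for almost every $q\le t_3$ and all large $N$, we have $\Psi_N''(p_N(q),0)\ge\chi_N(q)\,\E u^N_q\ge1/C$. Since $\Psi''_N$ is even, at time $p_N(q)$ we obtain
\[
|\Psi_N''(x)-\Psi_N''(0)|\le C\min(x^2,1)\le C'\,\Psi_N'(x)^2 .
\]
Thus $\Var u_q\le C\,\E M_q^4$. The process $u$ is bounded near $0$, so $\E M_q^4\le Cq^2$. Hence
\[
\beta(q)=\frac1{1+\Var u_q}\ge1-Cq^2
\]
for almost every small $q$. This contradicts (\ref{eq:linear}).
\end{proof}

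\section{Conclusion}

The first moment gives the exact capacity of the SBP. We proved that, at every margin, it fails to give the ultrametric OGP threshold or the threshold of Lipschitz algorithms, whichever trees, subtrees and types are used. Increasing real cluster sizes also fall short whenever their estimate exceeds $1$. The close numerical agreement found in \cite{S1} is consistent with these results, since both sides of that comparison can lie slightly above the threshold.

Two questions remain open. Our proofs give no value for either gap, and the gaps may be small. We also do not know whether increasing real sequences are exact when $\alpha_*\le1$, where the obstruction at overlap zero need not occur.

\begin{thebibliography}{99}

\bibitem{ALS} E.~Abbe, S.~Li, and A.~Sly. Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. In \emph{FOCS}, 2021.

\bibitem{APZ} B.~Aubin, W.~Perkins, and L.~Zdeborov\'a. Storage capacity in symmetric binary perceptrons. \emph{J. Phys. A}, 52, 2019.

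\bibitem{AC} A.~Auffinger and W.-K.~Chen. On properties of Parisi measures. \emph{Probab. Theory Related Fields}, 161, 2015.

\bibitem{BDLZ} C.~Baldassi, R.~Della Vecchia, C.~Lucibello, and R.~Zecchina. Clustering of solutions in the symmetric binary perceptron. \emph{J. Stat. Mech.}, 2020.

\bibitem{BD} M.~Bou\'e and P.~Dupuis. A variational representation for certain functionals of Brownian motion. \emph{Ann. Probab.}, 26, 1998.

\bibitem{Dun} T.~E.~Duncan. On the calculation of mutual information. \emph{SIAM J. Appl. Math.}, 19, 1970.

\bibitem{AMS} A.~El Alaoui, A.~Montanari, and M.~Sellke. Optimization of mean-field spin glasses. \emph{Ann. Probab.}, 49, 2021.

\bibitem{Eld} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.

\bibitem{EM} R.~Eldan and D.~Mikulincer. Stability of the Shannon--Stam inequality via the F\"ollmer process. \emph{Probab. Theory Related Fields}, 177, 2020.

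\bibitem{EKPS} W.~Evans, C.~Kenyon, Y.~Peres, and L.~J.~Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.}, 10, 2000.

\bibitem{Fol} H.~F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems: Filtering and Control}. Springer, 1985.

\bibitem{GKPX} D.~Gamarnik, E.~C.~K{\i}z{\i}lda\u{g}, W.~Perkins, and C.~Xu. Algorithms and barriers in the symmetric binary perceptron model. In \emph{FOCS}, 2022.

\bibitem{GS} D.~Gamarnik and M.~Sudan. Limits of local algorithms over sparse random graphs. \emph{Ann. Probab.}, 45, 2017.

\bibitem{Gor} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50, 1985.

\bibitem{HS1} B.~Huang and M.~Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847.

\bibitem{HS2} B.~Huang and M.~Sellke. Algorithmic threshold for multi-species spherical spin glasses. arXiv:2303.12172.

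\bibitem{HSS} B.~Huang, M.~Sellke, and N.~Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416.

\bibitem{PX} W.~Perkins and C.~Xu. Frozen 1-RSB structure of the symmetric Ising perceptron. In \emph{STOC}, 2021.

\bibitem{Que} A quenched theory of multi-overlap gaps. Preprint, arXiv:2612.40596.

\bibitem{S2} M.~Stojnic. Parametric RDT approach to computational gap of symmetric binary perceptron. arXiv:2601.10628.

\bibitem{S1} M.~Stojnic. Ultrametric OGP -- parametric RDT symmetric binary perceptron connection. arXiv:2604.19712.

\bibitem{Sub} E.~Subag. Free energy landscapes in spherical spin glasses. \emph{Duke Math. J.}, 173, 2024.

\bibitem{ZS} D.~Zhang and H.~Sun. The regular algorithmic capacity of the binary perceptron. arXiv:2612.20896.

\end{thebibliography}

\end{document}
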